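# Subdifferential representation of convex functions: a proof by telescoping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benoist and Daniilidis showed that Rockafellar's formula recovers a proper lower semicontinuous convex function $g$ on a Banach space from a part $T$ of its subdifferential in two situations. It does so on the closure of $\operatorname{dom}g$ if the domain of $T$ is dense in $\operatorname{int}(\operatorname{dom}g)\ne\emptyset$, and everywhere if the image of $T$ is dense in $\operatorname{int}(\operatorname{dom}g^*)\ne\emptyset$. We obtain both assertions by summing one three-point inequality along a segment, without maximal monotonicity, cusco mappings or any earlier integration theorem. We also give direct proofs of their two applications to epi-pointed functions on spaces with the Radon–Nikodym property.

## 1 Introduction

Consider a proper lower semicontinuous convex function $g$ on a Banach space $X$, an operator $T:X\rightrightarrows X^*$ whose graph lies in that of $\partial g$, and a point $x_0\in\operatorname{dom}T$. Rockafellar's construction [12] associates with these data the function

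$$h(x)=\sup\Big\{\sum_{i=0}^{n-1}\langle x_i^*,x_{i+1}-x_i\rangle+\langle x_n^*,x-x_n\rangle\Big\}.\tag{1}$$

The supremum runs over all *chains* $(x_0,x_0^*),\dots,(x_n,x_n^*)$ in the graph of $T$, with $n\ge0$ and $x_0$ fixed. For $T=\partial g$, Rockafellar proved that $h=g-g(x_0)$. The main result of Benoist and Daniilidis [2, Theorem 10], restated as Theorem 5 below, allows much smaller operators. The equality holds on $\overline{\operatorname{dom}g}$ when $\operatorname{dom}T$ is dense in $\operatorname{int}(\operatorname{dom}g)\neq\emptyset$, and on $X$ when $\operatorname{Im}T$ is dense in $\operatorname{int}(\operatorname{dom}g^*)\neq\emptyset$.

The proof in [2] first shows that two subdifferentials coincide on an open set. This uses their maximal monotonicity, the fact that they are minimal $w^*$-cuscos there, and a uniqueness theorem for cusco extensions. Rockafellar's theorem then integrates the equality. The second assertion also needs the local boundedness of monotone operators and a separate study of $\operatorname{dom}h^*$.

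The proof given here needs none of these steps. If two functions $\varphi$ and $\psi$ have a common subgradient at $y$, it cancels when the two subgradient inequalities are added in opposite directions:

$$\varphi(y)+\psi(y)\le\psi(y-v)+\varphi(y+v).$$

Only function values remain, so the inequality can be extended from a dense set by semicontinuity, with no bound on subgradients and no compactness. It then telescopes along a segment (Lemma 4). The two assertions are the cases $(\varphi,\psi)=(g,h)$ and $(\varphi,\psi)=(g^*,h^*)$.

The passage to conjugates is taken from [2], and summing subgradient inequalities over a subdivision is the classical Riemann-sum argument for convex functions. The contribution of this note is to eliminate the subgradient *before* using density, in a form that does not require $\psi$ to be known to be finite. Other proofs of Rockafellar's theorem, which concerns the whole subdifferential, appear in [5, 7, 8, 9]. The integration of nonconvex epi-pointed functions, studied in [1, 2], is developed further in [4, 6].

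## 2 Preliminaries

All spaces are real, functions take values in $\mathbb R\cup\{+\infty\}$, and "lsc" stands for lower semicontinuous. The Banach space $X$ is regarded as a subspace of $X^{**}$, and $X^*$ carries its norm topology. The domain, image and graph of an operator $T$ are written $\operatorname{dom}T$, $\operatorname{Im}T$ and $\operatorname{Gr}T$. A set is called dense in an open set $U$ if its closure contains $U$.

Let $f$ be a proper function, that is, one with $\operatorname{dom}f=\{f<+\infty\}\neq\emptyset$. Its conjugate is the lsc convex function $f^*(x^*)=\sup_x\{\langle x^*,x\rangle-f(x)\}$. Whether or not $f$ is convex, $x^*\in\partial f(x)$ means that $f(x)$ is finite and $f(y)\ge f(x)+\langle x^*,y-x\rangle$ for all $y$. We have

$$x^*\in\partial f(x)\ \Longrightarrow\ f^*(x^*)=\langle x^*,x\rangle-f(x)\ \text{ and }\ x\in\partial f^*(x^*).\tag{2}$$

The equality restates the hypothesis, and it gives $f^*(y^*)\ge\langle y^*,x\rangle-f(x)=f^*(x^*)+\langle y^*-x^*,x\rangle$ for all $y^*$.

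The main theorem will use only the following three textbook facts.

* **(F1)** An lsc convex function on a Banach space is continuous on the interior of its domain [11, Proposition 3.3].
* **(F2)** If $C$ is convex, $a\in\overline C$ and $b\in\operatorname{int}C$, then $(1-t)a+tb\in\operatorname{int}C$ for $0<t\le1$.
* **(F3)** (Fenchel–Moreau) If $g$ is proper, lsc and convex, then $g(x)=\sup_{x^*}\{\langle x^*,x\rangle-g^*(x^*)\}$ for all $x$.

### 2.1 Strong exposure and the Radon–Nikodym property

This subsection is needed only for the applications.

**Definition 1.** A point $u$ of a closed convex set $C$ is *strongly exposed* by a continuous linear functional $p$ if every sequence $(u_n)$ in $C$ with $\langle p,u_n\rangle\to\sup_Cp$ converges to $u$. A proper function $f$ has a *strong minimum* at $x$ if $f(x)=\inf f$ and every minimizing sequence converges to $x$.

**Definition 2.** A Banach space has the *Radon–Nikodym property* if each of its nonempty bounded closed convex subsets is the closed convex hull of its strongly exposed points.

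We shall use the standard fact that $X\times\mathbb R$ has this property whenever $X$ has it. This is seen coordinatewise from the equivalent definition by vector measures; see [3].

### 2.2 The function defined by chains

The next lemma is the elementary part of Rockafellar's construction [12].

**Lemma 3.** *Let $g$ be proper, $\operatorname{Gr}T\subset\operatorname{Gr}\partial g$ and $x_0\in\operatorname{dom}T$. The function $h$ in (1) is lsc, and*

$$h\le g-g(x_0),\qquad h(x_0)=0,\qquad\operatorname{Gr}T\subset\operatorname{Gr}\partial h.$$

**Proof.** As a supremum of continuous affine functions, $h$ is lsc. Adding the subgradient inequalities of $g$ along a chain gives $h\le g-g(x_0)$. In particular $h$ is finite on $\operatorname{dom}T$ and $h(x_0)\le0$. A chain with $n=0$ gives $h(x_0)\ge0$. Finally, any $(y,y^*)\in\operatorname{Gr}T$ can be appended to any chain, so $h(x)\ge h(y)+\langle y^*,x-y\rangle$ for all $x$. ∎

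### 2.3 Functions with common subgradients

**Lemma 4.** *Let $\varphi,\psi$ be lsc functions on a Banach space $E$, with $\varphi$ convex and $U:=\operatorname{int}(\operatorname{dom}\varphi)\neq\emptyset$. Suppose that $\partial\varphi(y)\cap\partial\psi(y)\ne\emptyset$ for all $y$ in a dense subset of $U$. Then*

$$\varphi(a)+\psi(b)\le\psi(a)+\varphi(b)\qquad\text{for all }a\in\overline{\operatorname{dom}\varphi},\ b\in E.\tag{3}$$

**Proof.** Fix $x\in E$. If $y^*\in\partial\varphi(y)\cap\partial\psi(y)$, then $\psi(y)+\langle y^*,x-y\rangle\le\psi(x)$ and $\varphi(y)+\langle y^*,y-x\rangle\le\varphi(2y-x)$. Hence

$$\varphi(y)+\psi(y)\le\psi(x)+\varphi(2y-x).\tag{4}$$

On the open set $\{y\in U:2y-x\in U\}$, the left side is lsc and $y\mapsto\varphi(2y-x)$ is continuous, by (F1). So (4), which holds on a dense subset of this set, holds on all of it.

Suppose first that $b\in U$. For $n\ge2$ put $a_i=a+\frac in(b-a)$. By (F2), $a_1,\dots,a_n\in U$. Taking $x=a_{i-1}$ and $y=a_i$ in (4) gives

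$$\psi(a_i)\le\psi(a_{i-1})+\varphi(a_{i+1})-\varphi(a_i),\qquad1\le i\le n-1.$$

The values of $\varphi$ here are finite, and they telescope:

$$\varphi(a_1)+\psi(a_{n-1})\le\psi(a)+\varphi(b).$$

As $n\to\infty$ we have $a_1\to a$ and $a_{n-1}\to b$, and lower semicontinuity yields (3).

If $b\in\operatorname{dom}\varphi$, choose $u\in U$. By (F2) the case just proved applies to $b_t=(1-t)b+tu$ for $0<t<1$, so that

$$\varphi(a)+\psi(b_t)\le\psi(a)+(1-t)\varphi(b)+t\varphi(u).$$

Letting $t\downarrow0$ gives (3). If $\varphi(b)=+\infty$, there is nothing to prove. ∎

## 3 Representation from a part of the subdifferential

**Theorem 5** (Benoist–Daniilidis [2, Theorem 10])**.** *Let $g$ be a proper lsc convex function on a Banach space $X$. Let $T:X\rightrightarrows X^*$ satisfy $\operatorname{Gr}T\subset\operatorname{Gr}\partial g$, let $x_0\in\operatorname{dom}T$, and define $h$ by (1).*

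**(A1)** *If $\operatorname{dom}T$ is dense in $\operatorname{int}(\operatorname{dom}g)\neq\emptyset$, then $h=g-g(x_0)$ on $\overline{\operatorname{dom}g}$.*

**(A2)** *If $\operatorname{Im}T$ is dense in $\operatorname{int}(\operatorname{dom}g^*)\neq\emptyset$, then $h=g-g(x_0)$ on $X$.*

**Proof.** By Lemma 3, only the inequality $h\ge g-g(x_0)$ has to be shown.

(A1) By Lemma 3, $g$ and $h$ have a common subgradient at each point of $\operatorname{dom}T$, and $h(x_0)=0$. Apply Lemma 4 to $(\varphi,\psi)=(g,h)$ with $b=x_0$. It gives $g(a)\le h(a)+g(x_0)$ for all $a\in\overline{\operatorname{dom}g}$.

(A2) By Lemma 3 and (2), $g^*$ and $h^*$ have a common subgradient at each point of $\operatorname{Im}T$. Pick $x_0^*\in T(x_0)$. By (2), both conjugates are finite at $x_0^*$ and $h^*(x_0^*)-g^*(x_0^*)=g(x_0)$. Apply Lemma 4 to $(\varphi,\psi)=(g^*,h^*)$ with $a=x_0^*$. It gives $h^*\le g^*+g(x_0)$ on $X^*$. Therefore, for all $x$ and $x^*$,

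$$h(x)\ge\langle x^*,x\rangle-h^*(x^*)\ge\langle x^*,x\rangle-g^*(x^*)-g(x_0).$$

Take the supremum over $x^*$ and use (F3). ∎

**Remark 6.** The proof of (A2) uses (F1) only in $X^*$, which is always complete. Thus (A2) holds in every normed space. The equality in (A1) may fail outside $\overline{\operatorname{dom}g}$; see [2, Remark 11].

### 3.1 Application: chains of strongly exposed points

**Definition 7.** A proper lsc function $f$ is *epi-pointed* if $\operatorname{int}(\operatorname{dom}f^*)\ne\emptyset$. For a proper lsc convex function $g$, we write $\exp g$ for the set of $x\in\operatorname{dom}g$ such that $(x,g(x))$ is a strongly exposed point of the epigraph $\operatorname{epi}g$.

In [2], the density required by (A2) is obtained from Collier's theorem and Šmulian's duality. We use instead a known result, Stegall's variational principle [13] in the coercive form due to Fabian (see [11, Chapter 5] and also [10]). For completeness we derive it from Definition 2. The device of adjoining a large flat disc is classical in the theory of dentability [3, 11].

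**Proposition 8.** *Let $X$ have the Radon–Nikodym property, and let $f$ be proper, lsc and epi-pointed. The set of $x^*\in X^*$ for which $f-x^*$ has a strong minimum is dense in $\operatorname{int}(\operatorname{dom}f^*)$.*

**Proof.** Let $z^*\in\operatorname{int}(\operatorname{dom}f^*)$ be the functional to be approximated. Replacing $f$ by $f-z^*+f^*(z^*)$, we may assume that $z^*=0$ and $\inf f=0$. By (F1) there are $\rho,c>0$ such that $f^*\le c$ on the closed ball of radius $\rho$ about $0$. Thus $\rho\|y\|\le f(y)+c$, and with $M=(1+c)/\rho$ we get

$$\|y\|\le M\max\{1,f(y)\}\qquad(y\in X).\tag{5}$$

Let $0<\varepsilon\le1/(4M)$. The set

$$A=\{(y,r):f(y)\le r\le1\}\ \cup\ \{(y,1):\|y\|\le M+1/\varepsilon\}$$

is closed and bounded in $X\times\mathbb R$, and it contains points of height less than $1/2$. Its closed convex hull therefore has a strongly exposed point $(x,t)$ with $t<1/2$. Let $(x^*,-s)$ strongly expose it. This functional is nonzero because $A$ is not a singleton. A maximizing sequence for it can be chosen in $A$, so $(x,t)\in A$. Hence $0\le f(x)\le t$ and $\|x\|\le M$.

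Comparing $(x,t)$ with the points of the disc at height $1$, we find

$$(M+1/\varepsilon)\|x^*\|-s\le\langle x^*,x\rangle-st\le M\|x^*\|-st,$$

so $\|x^*\|\le\varepsilon s(1-t)$. This forces $s>0$, and we normalize $s=1$. Then $\|x^*\|\le\varepsilon$. Moreover $t=f(x)$, since $(x,f(x))\in A$.

It remains to check that $F=f-x^*$ has a strong minimum at $x$. We have $F(x)<1/2+\varepsilon M\le3/4$. If $f(y)>1$, then (5) gives $F(y)\ge(1-\varepsilon M)f(y)\ge3/4$. If $f(y)\le1$, then $(y,f(y))\in A$, so $F(y)\ge F(x)$. Thus $x$ minimizes $F$. For any minimizing sequence $(y_n)$, the points $(y_n,f(y_n))$ eventually lie in $A$ and form a maximizing sequence for $(x^*,-1)$. Hence $y_n\to x$. ∎

**Theorem 9** ([2, Theorem 16])**.** *Let $X$ have the Radon–Nikodym property, let $g$ be proper, lsc, convex and epi-pointed, and let $x_0\in\operatorname{dom}\partial g$. For every $x\in X$, the value $g(x)-g(x_0)$ equals the supremum in (1) taken over the chains in $\operatorname{Gr}\partial g$ with $x_1,\dots,x_n\in\exp g$.*

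**Proof.** Suppose that $g-y^*$ has a strong minimum at $y$. Then $y^*\in\partial g(y)$. If $(y_n,t_n)$ is a maximizing sequence for $(y^*,-1)$ in $\operatorname{epi}g$, then $(y_n)$ is a minimizing sequence for $g-y^*$. So $y_n\to y$, and consequently $t_n\to g(y)$. This shows that $y\in\exp g$.

By Proposition 8, assertion (A2) therefore applies to the restriction $T$ of $\partial g$ to $\{x_0\}\cup\exp g$. Given a chain in $\operatorname{Gr}T$, let $k$ be the last index with $x_k=x_0$. The terms of (1) with $i<k$ add up to at most $g(x_k)-g(x_0)=0$. Deleting the first $k$ pairs thus does not decrease the value of the chain, and it leaves a chain starting at $x_0$ whose other points lie in $\exp g$. ∎

### 3.2 Application: closed convex envelopes

We write $\overline{\operatorname{co}}f$ for the largest lsc convex minorant of an epi-pointed function $f$. Since Proposition 8 does not assume convexity, the last result follows directly from (A2).

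**Corollary 10** ([2, Corollary 20])**.** *Let $X$ have the Radon–Nikodym property, let $f$ be proper, lsc and epi-pointed, and let $x_0\in\operatorname{dom}\partial f$. Then $\overline{\operatorname{co}}f=f(x_0)+h$ on $X$, where $h$ is given by (1) with $T=\partial f$.*

**Proof.** The functions $f$ and $g=\overline{\operatorname{co}}f$ have the same continuous affine minorants, so $g^*=f^*$. If $x^*\in\partial f(x)$, then

$$f(x)+\langle x^*,\cdot-x\rangle\le g\le f,$$

whence $g(x)=f(x)$ and $x^*\in\partial g(x)$. In particular $g$ is proper, $g(x_0)=f(x_0)$ and $\operatorname{Gr}\partial f\subset\operatorname{Gr}\partial g$. By Proposition 8, $\operatorname{Im}\partial f$ is dense in $\operatorname{int}(\operatorname{dom}g^*)$, and (A2) gives the result. ∎
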